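# Grassmannian Gradient Descent Without a Residual: Optimal Subspace Estimation From at Most $d$ Measurements per Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

GROUSE estimates a $d$-dimensional subspace of $\mathbb R^n$ from a stream of undersampled vectors by rotating its estimate toward a least-squares residual. With $m\le d$ measurements per vector this residual is zero, and the algorithm never moves. We show that a shrinking ridge penalty restores convergence under Gaussian sampling. The resulting method makes one pass, uses $O(nd)$ memory, converges from any initialization, and needs only moment bounds on the data. After a burn-in independent of $\epsilon$, the number of vectors it needs to reach determinant similarity $1-\epsilon$ scales as $1/\epsilon$ for $m\le d-2$, as $1/(\epsilon\log(1/\epsilon))$ for $m=d-1$, and as $1/\sqrt\epsilon$ for $m=d$. For $n\ge2d$, its dependence on $n,d,m$ and $\epsilon$ is optimal among all estimators and all non-adaptive sampling schemes. For $m<d$ we also find the exact asymptotic minimax risk. The two faster rates are impossible with missing entries.

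## 1 Introduction

Low-dimensional models let us learn from vectors that are never seen in full. Zhang and Balzano [1] studied this problem for GROUSE, a gradient method on the Grassmannian that receives $m$ linear measurements of each vector. They proved that a step increases, in expectation, a determinant measuring the similarity between the estimated and true subspaces, provided $m$ is large enough compared with the subspace dimension $d$. All of the gain comes from the residual of a least-squares fit.

What happens when the residual runs out? If $m\le d$, almost every subspace explains every observation exactly. We ask whether a rank-one rotation can still increase the determinant, and whether it can compete with an estimator that stores all the data.

The answer to both questions is yes. The optimal number of vectors for similarity $1-\epsilon$ is, for small $\epsilon$, of the following order $N(\epsilon)$.

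| Measurements | $N(\epsilon)$ | Angles after $T$ vectors, in fixed dimensions |
|---|---|---|
| $m\le d-2$ | $\dfrac{nd^2(d-m+\sqrt{d\epsilon})}{m^2\epsilon}$ | $T^{-1/2}$ |
| $m=d-1$ | $\dfrac{n}{\epsilon\log(1+1/\sqrt{d\epsilon})}$ | $(T\log T)^{-1/2}$ |
| $m=d$ | $n\sqrt{d/\epsilon}$ | $T^{-1}$ |

At the point where GROUSE freezes, a modified GROUSE therefore beats the parametric rate $T^{-1/2}$. It does so without knowing the distribution of the data.

Section 2 describes the algorithm and earlier work, and Section 3 computes the mean update. Section 4 establishes global convergence, and Section 5 treats optimality. The remaining proofs are in Appendix A.

## 2 Problem Setting

Throughout, $1\le m\le d<n$. The true subspace is spanned by $\bar U\in\mathbb R^{n\times d}$, which has orthonormal columns. At time $t$ we observe $A_t\in\mathbb R^{m\times n}$ and
$$x_t=A_tv_t,\qquad v_t=\bar Us_t .$$
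Unless stated otherwise, $A_t$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $s_t$ and of the past. This is the compressive model of [1], rescaled by $\sqrt n$.

For an estimate $U$ with orthonormal columns, the GROUSE loss $\min_a\|AUa-x\|^2$ is almost surely zero. We use instead
$$\mathcal F_\lambda(U)=\min_a\ \|AUa-x\|^2+\lambda\|a\|^2,$$
which still depends only on the range $R(U)$.

### 2.1 Algorithm

> **Algorithm 1: one step of ridge GROUSE, with parameters $\lambda,\eta>0$**
>
> 1. Let $w$ be the minimizer in $\mathcal F_\lambda(U)$. Set $y=(x-AUw)/\lambda$ and $r=(I-UU^T)A^Ty$.
> 2. *(Perturbed steps only.)* With probability $1/2$, replace $w$ and $r$ by independent draws from $\mathcal N(0,I_d)$ and $\mathcal N(0,g(\lambda)(I-UU^T))$, with $g$ given in (2).
> 3. Set $\theta=\arctan(\eta\|r\|\|w\|)$. If $\theta=0$, keep $U$. Otherwise move to
> $$U'=U+\Big((\cos\theta-1)\frac{Uw}{\|w\|}+\sin\theta\frac r{\|r\|}\Big)\frac{w^T}{\|w\|}.$$

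The Grassmannian gradient of $\mathcal F_\lambda$ is $-2\lambda rw^T$, and step 3 is the usual geodesic update. It satisfies $R(U')=R(U+\eta rw^T)$. We keep $\lambda$ near an upper bound on the current error, and we perturb only during the burn-in.

### 2.2 Related Work

GROUSE was introduced in [2]. Its local convergence with undersampled data is studied in [1, 3], its equivalence with Oja's algorithm in [4], and its high-dimensional limit in [5]. These undersampled analyses rely on a nonzero least-squares residual.

Back-projection estimators are consistent with very few measurements [6, 7]. For rank-$d$ Gaussian data, the bound of Azizyan, Krishnamurthy and Singh [7] leads to $\tilde O(nd^3/(m^2\epsilon))$ vectors. This has the right order for $m\le d/2$. At $m=d$ it is $nd/\epsilon$, against $n\sqrt{d/\epsilon}$ here. Sampling that adapts to the current estimate, as in [9], is a different model.

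The closest statistical work is the preprint [8], which studies minimax subspace risk for Gaussian sketches through Fisher and Hellinger information. Orders of risk in the fully Gaussian model may overlap with that work, and we claim no priority for them or for the Fisher coefficient. Our main contribution is to attain the optimal order by a globally convergent one-pass method under moment assumptions alone. We also prove a lower bound for every non-adaptive design and find the exact constant in the singular case $m=d-1$.

Several tools are borrowed. Ridge coefficients appear in probabilistic PCA [10] and streaming imputation [11]. Determinant potentials come from [1, 12], and noise injection at saddle points from [13]. The prior in Theorem 6 follows Vu and Lei [14]. Fast rates in singular statistical models are classical [15].

**Notation.** We drop the index $t$, and a prime marks the next iterate. One-step expectations are conditional on the past. Write $v_\perp=(I-UU^T)v$ and
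$$G=AU,\quad W=GG^T,\quad \Sigma=W+\lambda I,\quad H=\operatorname{tr}\Sigma^{-1},\quad J=\operatorname{tr}(W\Sigma^{-1}).$$
Then $y=\Sigma^{-1}x$, $w=G^Ty$ and $J=m-\lambda H$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on the number $\mu$ below.

## 3 Preliminaries

**Definition 1.** Let $\phi_1,\dots,\phi_d$ be the principal angles between $R(U)$ and $R(\bar U)$. The determinant similarity of [1] and the squared chordal distance are
$$\zeta=\prod_i\cos^2\phi_i,\qquad \mathcal E=\sum_i\sin^2\phi_i=\tfrac12\|UU^T-\bar U\bar U^T\|_F^2 .$$

They satisfy
$$1-\zeta\le\mathcal E,\qquad\text{and}\qquad \mathcal E\le-\log\zeta\le2(1-\zeta)\ \text{ if }\zeta\ge\tfrac12. \tag{1}$$

**Assumption 1.** Conditionally on the past, $\mathbb E(u^Ts)^2\ge1$ and $\mathbb E(u^Ts)^4\le\mu$ for every unit vector $u$.

Thus the coefficients need not be independent, symmetric or isotropic. Standard Gaussian coefficients have $\mu=3$.

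The first lemma shows that the mean update is a positive multiple of the mean full-data update, whatever the value of $\lambda$. Define the gain
$$\gamma(\lambda)=\tfrac1d\,\mathbb E\big[HJ+\operatorname{tr}(W\Sigma^{-2})\big].$$

**Lemma 1.** In step 1 of Algorithm 1, $\mathbb E[rw^T\mid v]=\gamma(\lambda)\,v_\perp v^TU$. If $\mathcal E\le2\lambda$, then $\mathbb E\|r\|^2\|w\|^2\lesssim nd\,\gamma(\lambda)$.

The second lemma gives the size of the gain. For $0<\lambda\le d$, put
$$g(\lambda)=\begin{cases}\dfrac{m^2}{d\,(d-m+\sqrt{d\lambda})},&m\le d-2,\\[2mm] d\log(1+1/\sqrt{d\lambda}),&m=d-1,\\[1mm] \sqrt{d/\lambda},&m=d.\end{cases} \tag{2}$$

**Lemma 2.** Let $h(\lambda)=\mathbb EH$. For $0<\lambda\le d$ we have $\gamma(\lambda)\asymp\frac md h(\lambda)\asymp g(\lambda)$, with absolute constants.

The function $g$ decreases, $\sqrt\lambda\,g(\lambda)$ does not decrease, and $g(\lambda)\le\sqrt{d/\lambda}$. The sample size in the introduction is
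$$N(\epsilon)=\frac{nd}{\epsilon\,g(\epsilon)}.$$

The gain diverges as $\lambda\to0$ exactly when $m\ge d-1$. Informally, at $m=d$ a fraction of order $\sqrt{d\lambda}$ of the matrices $AU$ have a singular value below $\sqrt\lambda$. Each of these observations acts as though it had one surplus measurement.

## 4 Global Convergence

**Theorem 3.** Let Assumption 1 hold, and let $\epsilon,\rho\in(0,1/2]$. There is a deterministic schedule, depending only on $n,d,m,\mu,\epsilon,\rho$, such that Algorithm 1 started at any $U_0$ satisfies $\mathbb P(\zeta_T\ge1-\epsilon)\ge1-\rho$ after
$$T\le\frac C\rho\Big(N(1)\log^5\frac n\rho+N(\epsilon)\Big)$$
steps.

Since $N(1)\le\sqrt\epsilon\,N(\epsilon)$, the second term dominates once $\epsilon\le\log^{-10}(n/\rho)$.

The proof rests on two one-step estimates. Near the true subspace we use $\zeta$ itself.

**Lemma 4.** If $0<\lambda\le d$ and $1-\zeta\le\min\{\lambda,1/2\}$, an unperturbed step satisfies
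$$\mathbb E[1-\zeta']\le\big(1-c_0\eta g(\lambda)\big)(1-\zeta)+C_0\eta^2g(\lambda)\,nd .$$

Far from the true subspace $\zeta$ can vanish, so we regularize it. For $0<\kappa\le1/2$ and $L\ge\log(1+1/\kappa)$, let
$$\Phi_\kappa=\sum_i\log\frac{1+\kappa}{\kappa+\cos^2\phi_i}=\sum_i\log\Big(1+\frac{\sin^2\phi_i}{\kappa+\cos^2\phi_i}\Big).$$
Convexity in $\sin^2\phi_i$ and the second expression give, respectively,
$$\mathcal E/2\le\Phi_\kappa\le L\mathcal E,\qquad \Phi_{\tilde\kappa}\le2\Phi_\kappa\ \text{ for }\tilde\kappa\ge\kappa/2. \tag{3}$$

**Lemma 5.** Suppose $1\le\lambda\le d$, $\mathcal E\le2\lambda$ and $\eta\le\min\{c_0\kappa/L,\,1/(d\,g(\lambda))\}$. A perturbed step satisfies
$$\mathbb E\Phi_\kappa'\le\Big(1-\frac{c_0\eta^2g(\lambda)}{\kappa L}\Big)\Phi_\kappa+C_0L\eta^2g(\lambda)\,nd .$$

In both lemmas $c_0\le1\le C_0$ depend only on $\mu$.

*Proof of Theorem 3.* Round $\epsilon$ down to a power of two. Set $\rho_0=\rho/300$, $c_1=c_0/(4C_0)$ and $L=C_1\log(n/\rho)$, with $C_1$ large. For powers of two $\nu\ge\epsilon$, define
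$$b(\nu)=\begin{cases}\rho_0\nu^{3/4},&\nu\ge1,\\ \rho_0\max\{\nu^2,\epsilon^{1/4}\nu^{3/4}\},&\nu\le1/2.\end{cases}$$
Then $b(2\nu)\le4b(\nu)$ and $\sum_\nu b(\nu)/\nu\le14\rho_0$.

*The schedule.* Let $\nu_0$ be the least power of two with $b(\nu_0)\ge Ld$. Run one stage for each $\nu=\nu_0,\nu_0/2,\dots,\epsilon$. In stage $\nu$, write $b=b(\nu)$ and take $\lambda=\min\{\nu,d\}$.

- For $\nu\ge1$, use perturbed steps with $\kappa=c_1b/(L^2nd)$ and $\eta=c_1\kappa/L$. Put $V_\nu=\Phi_\kappa$ and $\alpha=c_0\eta^2g(\lambda)/(\kappa L)$.
- For $\nu\le1/2$, use unperturbed steps with $\eta=c_1b/(nd)$. Put $V_\nu=1-\zeta$ and $\alpha=c_0\eta g(\lambda)$.

The stage lasts $\lceil3/\alpha\rceil$ steps.

Since $b\le2L\lambda$ and $g(\lambda)\le d/\lambda$, we have $\kappa\le1/2$, $\eta d\,g(\lambda)\le1$ and $\alpha\le1$. Since $\kappa\ge c_1\rho_0/(Ln)^2$, a large $C_1$ ensures $L\ge\log(1+1/\kappa)$. Lemmas 4 and 5 therefore give
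$$\mathbb EV_\nu'\le(1-\alpha)V_\nu+\alpha b\qquad\text{whenever }V_\nu\le\nu. \tag{4}$$

*The failure probability.* Say that the run fails if $V_\nu>\nu$ at some time in stage $\nu$, endpoints included. We claim that $\mathbb E[V_\nu;\text{no earlier failure}]$ is at most $16b$ at the start of each stage and at most $2b$ at its end.

Initially $V_{\nu_0}\le Ld\le b$. The bound at the start implies the bound at the end, by (4) and $e^{-3}<1/16$. The bound at the end implies the next starting bound, because $V_{\nu/2}\le2V_\nu$ by (1) and (3). This proves the claim.

Stopped at failure, $V_\nu$ has expected increments at most $\alpha b$. By Markov's inequality, the first failure occurs in stage $\nu$ with probability at most $(16b+4b)/\nu$. The total is at most $280\rho_0\le\rho$. A run with no failure ends with $1-\zeta\le\epsilon$.

*The running time.* We use that $\sqrt\lambda\,g(\lambda)$ does not decrease. A stage with $\nu\ge1$ has length
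$$\lesssim\frac{L^5nd}{b\,g(\lambda)}\le\frac{L^5N(1)}{\rho_0}\,\nu^{-1/4},$$
and a stage with $\nu\le1/2$ has length
$$\lesssim\frac{nd}{b\,g(\nu)}\le\frac{N(\epsilon)}{\rho_0}\Big(\frac\epsilon\nu\Big)^{1/4}.$$
Both series are geometric. ∎

## 5 Optimality

### 5.1 Compressively Sampled Data

Neither unlimited memory nor a better non-adaptive choice of sampling matrices improves on $N(\epsilon)$.

**Theorem 6.** Let $n\ge2d$ and $\epsilon\le1/32$, and let the $s_t$ be i.i.d. $\mathcal N(0,I_d)$. Let $A_1,\dots,A_T$ be any $m\times n$ matrices, deterministic or random, chosen independently of $\bar U$ and the $s_t$. If an estimator has $\mathbb P(\zeta\ge1-\epsilon)\ge3/4$ for every $\bar U$, then $T\ge cN(\epsilon)$, with $c$ absolute.

For $m<d$ we can identify the constant.

**Theorem 7.** Fix $m<d<n$, with standard Gaussian sampling matrices and i.i.d. standard Gaussian coefficients. Let $\mathcal R_T=\inf_{\hat U}\sup_{\bar U}\mathbb E\,\mathcal E$. As $T\to\infty$,
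$$\mathcal R_T\sim\begin{cases}\dfrac{d^2(n-d)(d-m-1)}{m(m+1)\,T},&m\le d-2,\\[3mm] \dfrac{2d(n-d)}{(d-1)\,T\log T},&m=d-1.\end{cases}$$

The estimator attaining this risk runs Algorithm 1 on $o(T)$ vectors and then takes one averaged gradient step.

The gain at $m=d$ also degrades gradually under measurement noise.

**Corollary 8.** Add independent $\mathcal N(0,\sigma^2I_m)$ noise to each $x_t$, with $\sigma^2\le d$ known. Then Theorem 3, and Theorem 6 for Gaussian sampling, hold with
$$N(\epsilon)=\frac{nd}{\epsilon\,g(\max\{\epsilon,\sigma^2\})}.$$
At $m=d$ this is $n\sqrt d\,\max\{\epsilon^{-1/2},\sigma/\epsilon\}$.

### 5.2 Missing Data

In [1], missing entries and Gaussian sampling give similar gains per step. At $m=d-1$ and $m=d$ the two models separate.

**Proposition 9.** Let the $s_t$ be i.i.d. standard Gaussian. Suppose the $A_t$ are chosen, even adaptively, from a fixed finite set of $m\times n$ matrices, as they are with missing entries. For small $\epsilon$, achieving $\mathbb P(\zeta\ge1-\epsilon)\ge3/4$ for every $\bar U$ requires $T\ge c'/\epsilon$, where $c'>0$ depends on the set.

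*Proof.* Discard redundant rows. For generic $U_0$, each of the finitely many matrices $AU_0$ has full row rank. Near $U_0$, the covariances $A\bar U\bar U^TA^T$ are therefore smooth and positive definite.

Take $U_1$ at squared chordal distance $9\epsilon$ from $U_0$. By the chain rule, the Kullback–Leibler divergence between the two experiments is $O(T\epsilon)$. By (1), no estimate has similarity at least $1-\epsilon$ with both subspaces. The total variation distance is thus at least $1/2$, and Pinsker's inequality finishes the proof. ∎

## 6 Conclusion

A rank-one Grassmannian method can learn a subspace even when every observation is fitted exactly. With a shrinking ridge penalty it converges globally and attains the optimal sample complexity for small $\epsilon$, including faster-than-parametric rates at $m=d-1$ and $m=d$. We have not determined the exact constant at $m=d$, and we do not claim that the factor $\log^5(n/\rho)$ in the burn-in is necessary.

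## A Supplementary Material

### A.1 Preliminaries

The algorithm and Assumption 1 are unaffected by changing orthonormal bases within the two subspaces. We may therefore write
$$\bar U=U\Gamma+QS,\qquad\Gamma=\operatorname{diag}(\cos\phi_i),\quad S=\operatorname{diag}(\sin\phi_i).$$
Here $U^TQ=0$, the columns of $Q$ with $\phi_i>0$ are orthonormal, and the other columns are zero.

We use three standard facts. Put $j=d-m$.

- For a fixed unit vector $u$, $1/(u^TW^{-1}u)\sim\chi^2_{j+1}$.
- For fixed $p$ and a fixed matrix $M$, the $L^p$ norm of $\|M\xi\|$ is $O(\|M\|_F)$ if $\xi$ is standard Gaussian. It is $O(\|M\|_F/\sqrt d)$ if $\xi$ is uniform on the unit sphere of $\mathbb R^d$.
- Assumption 1 and Minkowski's inequality give $\mathbb E\|Ms\|^4\le\mu\|M\|_F^4$.

*Proof of Lemma 1.* Condition on $v$. Set $a=U^Tv=\Gamma s$ and $e=\|v_\perp\|^2=\|Ss\|^2$. Write $v_\perp=\sqrt e\,q$, with $q$ a unit vector orthogonal to $R(U)$, and let $\xi=Aq$. Then
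$$x=Ga+\sqrt e\,\xi,\qquad r=(\xi^Ty)\,q+\|y\|\,z, \tag{5}$$
where $G,\xi,z$ are independent and $z$ is a centered Gaussian vector with covariance at most $I_n$.

Terms odd in $z$ or $\xi$ have mean zero, so
$$\mathbb E[rw^T\mid v]=\sqrt e\,q\,a^T\,\mathbb E\big[H\,G^T\Sigma^{-1}G+G^T\Sigma^{-2}G\big].$$
By rotation invariance the last expectation is a multiple of $I_d$. Its trace is $d\gamma$, which proves the first claim.

Next write $G=W^{1/2}O$, where $O$ has uniformly distributed orthonormal rows and is independent of $W$. Define
$$[Z]=\mathbb E\big(\|Z\|^6\mid v,W\big)^{1/3},\qquad\omega=\frac{\|a\|^2}d+\frac e\lambda .$$
For any matrix $M$ that depends only on $W$,
$$[Mx]\lesssim\frac{\|a\|^2}d\operatorname{tr}(MWM^T)+e\operatorname{tr}(MM^T)\le\omega\operatorname{tr}(M\Sigma M^T).$$
Taking $M=\Sigma^{-1}$ and $M=W^{1/2}\Sigma^{-1}$ gives
$$[y]\lesssim\omega H,\qquad[w]\lesssim\omega J. \tag{6}$$
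Also $\|r\|\le\|y\|(\|\xi\|+\|z\|)$. Hölder's inequality yields $\mathbb E\|r\|^2\|w\|^2\lesssim n\,\mathbb E\omega^2\,\mathbb E[HJ]$. Finally, $\mathbb E[HJ]\le d\gamma$, and $\mathbb E\omega^2\lesssim1$ when $\mathcal E\le2\lambda$. ∎

*Proof of Lemma 2.* We apply Gaussian integration by parts to $J=\langle G,\Sigma^{-1}G\rangle$. For $F=1$ or $F=H$ it gives
$$\mathbb E[FJ]=\mathbb E\big[F\big(H(d-J)-\operatorname{tr}W\Sigma^{-2}\big)\big]+\mathbb E\langle\nabla_GF,\Sigma^{-1}G\rangle. \tag{7}$$
Take $F=1$, and use $d-J=j+\lambda H$, $J\le m$ and $\operatorname{tr}W\Sigma^{-2}\le H$. We obtain
$$\gamma=h-\tfrac1d\mathbb EJ\ge h-\tfrac md,\qquad (j-1)h+\lambda h^2\le m. \tag{8}$$

*Upper bounds on $h$.* By (8), $h\le\sqrt{m/\lambda}$ for $j\ge1$, and $h\le m/(j-1)$ for $j\ge2$. These give $h\lesssim\frac dm g$ when $j\ge2$: use both bounds if $m\ge d/2$, and the second otherwise. They also cover $j=1$ with $d\lambda\ge1$.

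For the remaining cases, let a minus subscript denote deletion of the first row of $G$. Interlacing gives
$$H\le(\lambda+\lambda_{\min}(W))^{-1}+H_- .$$
We bound the smallest eigenvalue as in [16]. For an independent standard Gaussian $\xi$, the form $\xi^TW^{-1}\xi$ is a ratio $\chi^2_m/\chi^2_{j+1}$ of independent variables. Given $W$, it exceeds $1/\lambda_{\min}(W)$ with probability at least $1/4$. Hence, for $j\le1$,
$$\mathbb P(1/\lambda_{\min}(W)>u)\lesssim(d/u)^{(j+1)/2}.$$
Integrate this tail over $0<u<1/\lambda$ and apply (8) to $H_-$. The result is $h\lesssim d(1+\log\frac1{d\lambda})$ for $j=1$ and $d\lambda<1$, and $h\lesssim\sqrt{d/\lambda}$ for $j=0$.

*Lower bounds on $h$.* The Schur complement formula gives
$$(\Sigma^{-1})_{11}\overset{\rm law}=\frac1{\chi^2_{j+1}+\psi},\qquad\psi=\lambda+\lambda\,\xi^T(W_-+\lambda I)^{-1}\xi, \tag{9}$$
where $\chi^2_{j+1}$, $W_-$ and $\xi\sim\mathcal N(0,I_{m-1})$ are independent. By (8), $\mathbb E\psi\le2\sqrt{d\lambda}$. Jensen's inequality gives $h\ge m/(j+1+2\sqrt{d\lambda})$, which suffices if $j\ge2$ or $d\lambda\ge1$.

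Otherwise, $\psi$ is stochastically at most $\lambda(1+\chi^2_{m-1}/\chi^2_{j+2})$. So $\psi\le Cd\lambda$ with probability at least $1/2$, and
$$h\ge\tfrac m2\,\mathbb E(\chi^2_{j+1}+Cd\lambda)^{-1}.$$
Integrating the $\chi^2_1$ or $\chi^2_2$ density gives $h\gtrsim g$.

*Comparison with $\gamma$.* Since $\operatorname{tr}W\Sigma^{-2}\le HJ\le mH$, we have $\gamma\le2mh/d$. If $h\ge2m/d$, then (8) gives $\gamma\ge h/2$.

If $h<2m/d$, it is enough to show $\gamma\gtrsim m^2/d^2$. With probability at least $1/2$, $\operatorname{tr}W\asymp md$ and $\operatorname{tr}W^2\lesssim md^2$. On this event, Cauchy–Schwarz gives $H\ge m^2/\operatorname{tr}\Sigma\gtrsim m/d$ and $J\ge(\operatorname{tr}W)^2/\operatorname{tr}(W\Sigma)\gtrsim m$. ∎

The burn-in requires three finer estimates.

**Lemma 10.** Use the notation of the proof of Lemma 1, and let $J_*=\min\{J,d-J\}$. For any $u\in\mathbb R^d$ determined by $v$,
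$$[\xi^Ty]\lesssim\omega H+eH^2,\qquad[u^Tw]\lesssim\frac Jd(u^Ta)^2+\omega\|u\|^2\frac{J_*}d .$$
If $\lambda\ge1$, then also $\mathbb E[H^2(d-J)]\le4d\gamma$.

*Proof.* The first bound follows from $\xi^Ty=\xi^T\Sigma^{-1}Ga+\sqrt e\,\xi^T\Sigma^{-1}\xi$.

For the second, write $w=Ma+\sqrt e\,G^T\Sigma^{-1}\xi$ with $M=G^T\Sigma^{-1}G$. The last term contributes $\lesssim e\|u\|^2\operatorname{tr}(W\Sigma^{-2})/d$, and $\lambda\operatorname{tr}W\Sigma^{-2}\le J_*$.

Given $W$, the matrix $M$ is rotation invariant, has trace $J$, and has spectrum in $[0,1]$. The component of $Ma$ along $a$ therefore contributes $\lesssim(J/d)^2(u^Ta)^2$. The other component, present only if $d\ge2$, is spherically symmetric in $a^\perp$. Its length is at most $\min\{\|Ma\|,\|(I-M)a\|\}$, so it contributes $\lesssim\|u\|^2\|a\|^2J_*/d^2$.

For the last claim, take $F=H$ in (7), so that $\nabla_GH=-2\Sigma^{-2}G$. Then
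$$\mathbb E[H^2(d-J)]=\mathbb E\big[HJ+H\operatorname{tr}W\Sigma^{-2}+2\operatorname{tr}W\Sigma^{-3}\big]\le(1+3/\lambda)\,\mathbb E[HJ].\qquad∎$$

### A.2 Proofs for Global Convergence

Put $\tau=\eta^2\|r\|^2\|w\|^2$ and $\tilde U=U+\eta rw^T$. Then $\det(\tilde U^T\tilde U)=1+\tau$.

*Proof of Lemma 4.* Let $X=\eta\,w^T(\bar U^TU)^{-1}\bar U^Tr$. As in [1], the matrix determinant lemma gives
$$\frac{\zeta'}\zeta=\frac{(1+X)^2}{1+\tau}\ge1+2X-\tau .$$
By Lemma 1,
$$\mathbb EX=\eta\gamma\,\mathbb E[s^T\bar U^Tv_\perp]=\eta\gamma\,\mathbb E\|v_\perp\|^2\ge\eta\gamma\,\mathcal E\ge\eta\gamma(1-\zeta).$$
By (1) we have $\mathcal E\le2\lambda$, so $\mathbb E\tau\lesssim\eta^2\gamma nd$. Now use $\frac12\le\zeta\le1$ and Lemma 2. ∎

*Proof of Lemma 5.* Define
$$B=\kappa I+\bar U\bar U^T,\quad K=U^TBU=\kappa I+\Gamma^2,\quad D=K^{-1}\Gamma S,\quad\Delta=\operatorname{tr}(K^{-1}\Gamma^2S^2).$$
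Note that $\|D\|_F^2\le\Delta/\kappa$.

*A deterministic bound.* In the inner product given by $B$, the projection of $r$ onto $R(U)$ is $UDQ^Tr$. The remainder has squared length $\kappa\|r\|^2+\kappa\|K^{-1/2}SQ^Tr\|^2$. The determinant lemma then gives
$$\frac{\det(\tilde U^TB\tilde U)}{\det K}=(1+X)^2+Y,$$
where
$$X=\eta\,w^TDQ^Tr,\qquad Y=\eta^2\kappa\,(w^TK^{-1}w)\big(\|r\|^2+\|K^{-1/2}SQ^Tr\|^2\big).$$

In a suitable basis, $U$ and $\tilde U$ differ only in their last column. The determinant ratio is the ratio of the squared $B$-distances from these two columns to the span of the others. It is therefore at least $\kappa/(1+\kappa)\ge\exp(-L)$.

We claim that
$$\Phi_\kappa-\Phi_\kappa'=\log\big((1+X)^2+Y\big)-\log(1+\tau)\ge2X-10LX^2+\tfrac13\min\{Y,1\}-\tau. \tag{10}$$
For $|X|\le1/2$, use $\log(1+X)\ge X-X^2$ and $\log(1+4Y/9)\ge\frac13\min\{Y,1\}$. For $|X|>1/2$, use the lower bound $\exp(-L)$ and $2X+\frac13-10LX^2\le-L$, which holds since $L\ge1$.

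*When the data are used.* Lemma 1 gives
$$\mathbb EX=\eta\gamma\,\mathbb E[s^T\Gamma DSs]\ge\eta\gamma\Delta,\qquad\mathbb E\tau\lesssim\eta^2\gamma nd .$$
To bound $\mathbb EX^2$, put $u=DQ^Tq$. By (5),
$$X/\eta=(\xi^Ty)(u^Tw)+\|y\|\,z^TQDw .$$
We have $\|u\|\le\|D\|_F$, $\ e\|u\|^2=\|DSs\|^2$ and $(u^Ta)^2\le\|Da\|^2\le e$. Apply Lemma 10 to $u$ for the first term. For the second, apply it to each coordinate of $Dw$ and use (6). This gives
$$\frac{\mathbb E[X^2\mid v,W]}{\eta^2}\lesssim(\omega H+eH^2)\,\frac{eJ+\omega\|u\|^2J_*}d+\frac{\omega HJ}d\big(e+\omega\|D\|_F^2\big).$$
Since $e\le\omega\lambda$, $\lambda H\le m$ and $\lambda,m\le d$, the right side is
$$\lesssim\omega^2\big(d^2+\|D\|_F^2\big)\frac{HJ}d+\omega\|DSs\|^2\,\frac{H^2(d-J)}d .$$
The matrix $W$ is independent of $s$, so the last claim of Lemma 10 yields
$$\mathbb EX^2\lesssim\eta^2\gamma\,(d^2+\Delta/\kappa).$$

*When $w$ and $r$ are redrawn.* Now $\mathbb EX=0$, $\mathbb EX^2\le\eta^2g\Delta/\kappa$ and $\mathbb E\tau\le\eta^2g\,nd$.

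The forms $w^TK^{-1}w$ and $\|K^{-1/2}SQ^Tr\|^2$ are independent. By the Paley–Zygmund inequality, each is at least half its mean with probability at least $1/12$. Hence $Y\ge Y_0/4$ with probability at least $1/144$, where
$$Y_0=\eta^2g\,\kappa\operatorname{tr}(S^2K^{-2})\le\eta^2g\,d/\kappa\le1.$$
Thus $\mathbb E\min\{Y,1\}\gtrsim Y_0$.

*Combining the cases.* For $c_0$ small, the condition $\eta\le c_0\kappa/L$ lets $\eta\gamma\Delta$ absorb the terms of order $L\eta^2g\Delta/\kappa$ in (10). We obtain
$$\mathbb E[\Phi_\kappa-\Phi'_\kappa]\ge c\,g\sum_i\sin^2\phi_i\Big(\frac{\eta\cos^2\phi_i}{\kappa+\cos^2\phi_i}+\frac{\eta^2\kappa}{(\kappa+\cos^2\phi_i)^2}\Big)-CL\eta^2g\,nd .$$
Each bracket is at least $\eta^2/(4\kappa)$: use its first term if $\cos^2\phi_i\ge\kappa$, and its second otherwise. The bound $\mathcal E\ge\Phi_\kappa/L$ completes the proof. ∎

### A.3 Proofs of Optimality

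*Proof of Theorem 6.* Let $[U_0,U_\perp]$ be a Haar orthogonal matrix, revealed to the estimator. Let $V\in\mathbb R^{(n-d)\times d}$ be independent and uniform among matrices with orthonormal columns. Put
$$\bar U=\sqrt{1-\delta^2}\,U_0+\delta\,U_\perp V,\qquad\delta^2=16\epsilon/d\le\tfrac12 .$$

Enlarging the row space of $A_t$ only helps the estimator, so assume it has rank $m$. Multiplying $A_t$ on the left by a known invertible matrix changes nothing. We may therefore orthonormalize its rows and multiply by the square root of an independent $m\times m$ Wishart matrix with $n$ degrees of freedom. For each $t$, the matrix $A_t[U_0,U_\perp]$ is then standard Gaussian and independent of $V$. We will not need independence across $t$.

*Information per vector.* Let $P$ be the joint law of all the variables. Let $P_0$ be the law in which each $x_t$ is instead drawn from
$$\mathcal N\big(0,(1-\delta^2)W_t+d\delta^2I\big),\qquad W_t=A_tU_0U_0^TA_t^T .$$
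This covariance is the conditional mean of $A_t\bar U\bar U^TA_t^T$ given $A_tU_0$. The trace term in the Gaussian divergence therefore cancels on average. Also, $A_t\bar U\bar U^TA_t^T$ has the same law as $W_t$. Hence
$$\mathrm{KL}(P\|P_0)=\frac T2\,\mathbb E\log\det\big((1-\delta^2)I+d\delta^2W^{-1}\big).$$

If $m>d/4$, Lemma 2 bounds the expectation by $\int_0^{16\epsilon}h(\lambda)\,d\lambda\lesssim\epsilon g(\epsilon)$. If $m\le d/4$, use $\log\det M\le\operatorname{tr}(M-I)$ and $\mathbb E\operatorname{tr}W^{-1}=m/(d-m-1)$. The expectation is then at most $\delta^2m(m+1)/(d-m-1)\lesssim\epsilon g(\epsilon)$. In both cases
$$\mathrm{KL}(P\|P_0)\lesssim T\epsilon\,g(\epsilon). \tag{11}$$

*Success under $P_0$.* Given an estimate $\hat U$, let $Z=U_\perp^T\hat U\hat U^TU_0/(\delta\sqrt{1-\delta^2})$. If $\zeta\ge1-\epsilon$, then $\mathcal E\le2\epsilon$, and so $\|Z-V\|_F^2\le d/4$. Under $P_0$, $V$ is independent of $Z$. This event then has probability at most $1/2$, since it cannot hold for both $V$ and $-V$.

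The event also forces $\langle V,Z/\|Z\|_F\rangle\ge\sqrt{3d/4}$. Realize $V$ through the polar decomposition $\Xi=VM$ of a standard Gaussian matrix. Then $\mathbb E[\Xi\mid V]=c_*V$ with $c_*=\mathbb E\operatorname{tr}M/d$. Hölder's inequality gives
$$c_*^2\ge\frac{(\mathbb E\operatorname{tr}M^2)^3}{d^2\,\mathbb E\operatorname{tr}M^4}\ge\frac{n-d}3 .$$
By Jensen's inequality, unit linear functionals of $V$ are sub-Gaussian with variance proxy $c_*^{-2}$. The success probability under $P_0$ is thus at most
$$p=\min\{1/2,\ \exp(-d(n-d)/8)\}.$$

By data processing, $\mathrm{KL}(P\|P_0)$ is at least the divergence of Bernoulli$(3/4)$ from Bernoulli$(p)$. This is $\gtrsim\log(1/p)\gtrsim nd$, and (11) gives the theorem. ∎

*Proof of Theorem 7.* In this proof constants may depend on $n,d,m$. Set $k=d(n-d)$ and
$$\gamma_T=\frac{m(m+1)}{d(d-m-1)}\ \ \text{if }j\ge2,\qquad\gamma_T=\frac m2\log T\ \ \text{if }j=1.$$
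We must show that $\mathcal R_T\sim k/(T\gamma_T)$.

*Upper bound.* We use Le Cam's one-step construction. Let $\epsilon_1=(\log T)^2/T$ and $\lambda=(\log T)^3/T$. Apply Theorem 3 on $O(\log T)$ separate blocks, with accuracy $\epsilon_1$ and $\rho=1/4$. This uses $o(T)$ vectors.

Following [17], select an output $U$ that lies within chordal distance $2\sqrt{2\epsilon_1}$ of more than half the outputs. By Hoeffding's inequality, with probability at least $1-T^{-2}$ such an output exists and has $\mathcal E\le18\epsilon_1$. Condition on such a $U$.

For each remaining vector, compute
$$Z_t=(I-UU^T)A^T\Sigma^{-1}(xx^T-\Sigma)\Sigma^{-1}G .$$
This is $rw^T$ minus a term of mean zero, so $\mathbb EZ_t=\gamma(\lambda)QS\Gamma$ by Lemma 1. Let $Z$ be the average of the $Z_t$ divided by $\gamma(\lambda)$, and output $R(U+Z)$.

The true subspace is $R(U+QS\Gamma^{-1})$. All singular values of $U+Z$ are at least one, so the loss is at most $\|Z-QS\Gamma^{-1}\|_F^2$. The squared bias is $\|S^3\Gamma^{-1}\|_F^2=O(\epsilon_1^3)$.

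For the variance, let $Z_t^\circ$ be $Z_t$ with $x$ replaced by $x^\circ=Gs$. The matrix $(I-UU^T)A^T$ is independent of $(G,x^\circ)$, and $x^\circ\sim\mathcal N(0,W)$ given $G$. In an eigenbasis of $W$,
$$\mathbb E\big[(x^\circ_ix^\circ_l-\Sigma_{il})^2\mid G\big]\le(1+\mathbf 1_{i=l})\,\Sigma_{ii}\Sigma_{ll}.$$
Summing gives
$$\mathbb E\|Z_t^\circ\|_F^2\le(n-d)\,\mathbb E[HJ+\operatorname{tr}W\Sigma^{-2}]=k\gamma(\lambda).$$
The difference $x-x^\circ=G(\Gamma-I)s+\sqrt e\,\xi$ has the form (5), with $\omega=O(\|s\|^2\epsilon_1/\lambda)$. Apply (6) to $x$, $x^\circ$ and $x-x^\circ$, and use Hölder's inequality. This gives
$$\mathbb E\|Z_t-Z_t^\circ\|_F^2=O\big(\gamma(\lambda)\,\epsilon_1/\lambda\big)=o(\gamma(\lambda)).$$
The risk is therefore at most $(1+o(1))\,k/(T\gamma(\lambda))+O(T^{-2})$.

It remains to check that $\gamma(\lambda)\ge(1-o(1))\gamma_T$. For $j\ge2$, this follows from (8) and $h(\lambda)\to m/(j-1)$. For $j=1$, (8) gives $\mathbb E\psi\le d\lambda$ in (9). Hence $h\ge m\,\mathbb E(\chi_2^2+d\lambda)^{-1}\sim\frac m2\log T$, and (8) applies again.

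*Lower bound.* The van Trees inequality [18] concerns a smooth model with parameter $\Theta\in\mathbb R^k$ and Fisher matrix $\mathcal I(\Theta)$. For any smooth compactly supported prior $\pi$ and any estimator, it states that
$$\mathbb E\|\hat\Theta-\Theta\|^2\ge\frac{k^2}{\mathbb E\operatorname{tr}\mathcal I(\Theta)+\int\|\nabla\pi\|^2/\pi}.$$
For $j=1$ the mean Fisher information is infinite, so we apply the inequality conditionally on the sampling matrices.

Fix an orthogonal matrix $[U_0,U_\perp]$, and let $U_\Theta=(U_0+U_\perp\Theta)(I+\Theta^T\Theta)^{-1/2}$. Take a prior on $\|\Theta\|_F\le\beta$ with $\int\|\nabla\pi\|^2/\pi=O(\beta^{-2})$. Choose a cutoff $u$ and the radius $\beta$ by
$$(u,\beta^2)=\begin{cases}\big(T^{3/4},\ T^{-7/8}\big),&j\ge2,\\ \big(T(\log T)^{1/2},\ T^{-1}(\log T)^{-3/4}\big),&j=1.\end{cases}$$
Then $u\beta^2\to0$ and $\beta^{-2}=o(T\gamma_T)$.

Let $W=AU_0U_0^TA^T$ and $\Lambda=\|A\|_F^2\operatorname{tr}W^{-1}$. Each diagonal entry of $W^{-1}$ is distributed as $1/\chi^2_{j+1}$, so $\mathbb P(\operatorname{tr}W^{-1}>u)=O(u^{-(j+1)/2})$. The variable $\Lambda$ is scale invariant, hence independent of $\|A\|_F$. Conditioning on $\|A\|_F\le1$ shows that it obeys the same tail bound.

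Call $A$ *good* if $\Lambda\le u$ and $\operatorname{tr}W^{-1}\le u$. All $T$ matrices are good with probability $1-o(1)$. Moreover, $\mathbb E[\Lambda;\text{good}]=O(\gamma_T)$.

Write $G=AU_\Theta$, with pseudoinverse $G^+$ and $\Pi=G^+G$. The Fisher information of one observation, in a direction with derivative $\dot G$, is
$$\|G^+\dot G\,\Pi\|_F^2+\operatorname{tr}\big((G^+\dot G)^2\big).$$
For matrices of equal rank, [19, Ch. III] gives $\|G^+-G_0^+\|\le2\|G^+\|\|G_0^+\|\|G-G_0\|$ and $\|\Pi-\Pi_0\|\le\|G_0^+\|\|G-G_0\|$. For good $A$, we have $\|G_0^+\|\|G-G_0\|=O(\beta\sqrt u)=o(1)$. Also $\dot G$ varies by $O(\beta\|A\|)$ over the support of the prior. The model is therefore smooth there, and uniformly
$$\operatorname{tr}\mathcal I(\Theta)\le\operatorname{tr}\mathcal I(0)+o(1)\Lambda .$$

At $\Theta=0$ we have $\dot G=AU_\perp\dot\Theta$. Summing over coordinate directions gives
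$$\mathbb E[\operatorname{tr}\mathcal I(0)\mid AU_0]=(n-d)(m+1)\operatorname{tr}W^{-1}.$$
The truncated mean $\mathbb E[\operatorname{tr}W^{-1};\operatorname{tr}W^{-1}\le u]$ is at most $m/(j-1)$ for $j\ge2$. For $j=1$ it is at most $m\,\mathbb E[1/\chi_2^2;\ 1/\chi_2^2\le u]\sim\frac m2\log T$. Thus $\mathbb E[\operatorname{tr}\mathcal I(0);\text{good}]\le(1+o(1))k\gamma_T$.

Apply van Trees given a good design, and then Jensen's inequality over good designs. This yields
$$\mathbb E\|\hat\Theta-\Theta\|_F^2\ge(1-o(1))\,\frac k{T\gamma_T}.$$
Finally, for a subspace estimate take $\hat\Theta=U_\perp^T\hat U\hat U^TU_0$. Since $U_\perp^TU_\Theta U_\Theta^TU_0=\Theta+O(\beta^3)$, we have $\sqrt{\mathcal E}\ge\|\hat\Theta-\Theta\|_F-O(\beta^3)$. The correction is negligible because $\beta^6=o(1/(T\gamma_T))$. ∎

*Proof of Corollary 8.* For the upper bound, use $\lambda=\min\{\max\{\nu,\sigma^2\},d\}$ in stage $\nu$. Redefine $e=\|v_\perp\|^2+\sigma^2$, $q=v_\perp/\sqrt e$ and $\xi=(x-Ga)/\sqrt e$. The matrix $A(I-UU^T)-\xi q^T$ is independent of $(G,\xi)$, so (5) still holds.

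The proofs of Lemmas 1, 4, 5 and 10 use only (5), $\sqrt e\,q=v_\perp$, $\|q\|\le1$ and $\mathbb E\omega^2\lesssim1$. The last remains true because $\sigma^2\le\lambda$. The stage lengths sum as before, since $\sqrt\nu\,g(\lambda)$ does not decrease in $\nu$.

For the lower bound, add the same noise under $P_0$. If $m>d/4$, the divergence per vector is at most
$$\tfrac12\int_{\sigma^2}^{\sigma^2+16\epsilon}h(\lambda)\,d\lambda\lesssim\epsilon\,g(\max\{\epsilon,\sigma^2\}).$$
If $m\le d/4$, noise cannot increase the divergence, and $g\asymp m^2/d^2$ on all of $(0,d]$. The rest of the proof is unchanged. ∎
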